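# A short proof of the oracle properties of the ℓ₁ regularized Gehan estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the oracle theorem of Xu, Leng and Ying (2010) for rank-based variable selection in the censored accelerated failure time model. The covariates are bounded and of fixed dimension. The errors are independent and identically distributed, have finite Fisher information, and are independent of the covariates and censoring times. As in the original theorem, the tuning parameters satisfy rate conditions and the matrices in the limiting variance are assumed to exist.

Exchanging two errors gives an exact identity from which normality of the Gehan statistic follows. One subgradient inequality, evaluated at one point, then yields sparsity and the limiting distribution together. No asymptotic linearity theorem, martingale theory, U-statistic projection or argmin theorem is invoked, and no smoothness of the censoring distributions is needed.

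**Keywords** Accelerated failure time model; Adaptive Lasso; Exchangeability; Gehan-type loss function; Oracle properties

## 1 Introduction

In the accelerated failure time model, a survival time $T_i$ is related to a $p$-vector of covariates $X_i$ by

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the errors are independent with a common unknown distribution function $F$. With censoring times $C_i\in(0,\infty]$, one observes $X_i$, $\tilde T_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. Throughout, $p$ is fixed and the sequence of errors is independent of the sequence of pairs $(X_i,C_i)$. This includes the usual model of independent subjects with conditionally independent censoring, for fixed or random covariates.

Put $e_i(\beta)=\log\tilde T_i-\beta^TX_i$, $X_{ij}=X_i-X_j$ and $a^-=\max(-a,0)$. The Gehan loss and the Gehan (1965) statistic are

$$L_G(\beta)=n^{-1}\sum_{i\ne j}\Delta_i\{e_i(\beta)-e_j(\beta)\}^-,\qquad
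U_G(\beta)=n^{-1}\sum_{i\ne j}\Delta_iX_{ij}1\{e_i(\beta)\le e_j(\beta)\}.$$

Term by term, $L_G$ is convex and $U_G(\beta)$ is a subgradient of it at $\beta$. Fygenson and Ritov (1994) used the monotonicity and pairwise form of $U_G$ to study the unpenalized estimator, and Jin et al. (2003) computed that estimator by linear programming.

Adding a weighted $\ell_1$ penalty to $L_G$ turns it into a tool for variable selection (Cai et al. 2009; Johnson 2009; Xu et al. 2010). Theorem 1 of Xu et al. (2010) states that the resulting estimator has the oracle properties of Fan and Li (2001). Its proof starts from the almost sure asymptotic linearity theorem of Ying (1993), which carries most of the difficulty. It integrates that expansion, compares the estimator with the minimizer of a penalized quadratic, and then appeals to the arguments of Fan and Li. Recent work on a related penalty (Seon et al. 2026) also builds on existing large sample theory for an unpenalized estimator.

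The shortest alternative that we know goes through the general theory of convex criteria. See Pollard (1991) and Hjort and Pollard (1993) for the method, Knight and Fu (2000) and Zou (2006) for $\ell_1$ penalties, and Rejchel (2017) and Brunel (2025) for penalized and constrained U-statistics of identically distributed data. That route combines the projection method of Hoeffding (1948), a theorem on convergence of minimizers, and a separate argument for sparsity.

In this article, we give a direct proof that is simpler in two respects. First, an exchange of two errors replaces the projection and produces the limiting variance in its required form. Secondly, a single comparison of the penalized loss at two points replaces the separate treatments of the rate, sparsity and the limit law. The linear approximation needed for this comparison is proved in full, from a mean and a variance.

Section 2 states the theorem, and Sect. 3 compares the proof with earlier ones and credits the ideas it borrows. The Appendix contains the whole proof.

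## 2 The ℓ₁ regularized Gehan estimator

Let $\hat\beta$ be any measurable minimizer over $\mathbb R^p$ of

$$L_P(\beta)=n^{-1}L_G(\beta)+\sum_{j=1}^p\lambda_{nj}|\beta_j|,$$

where the tuning parameters $\lambda_{nj}\ge0$ may depend on the data. A minimizer exists because $L_P$ is convex, piecewise linear and nonnegative. Superscripts 1 and 2 denote the first $s$ and the last $p-s$ coordinates of a vector. Suppose that $\beta_0^2=0$ and that, in probability,

$$\text{(C)}\qquad \sqrt n\,\lambda_{nj}\to0\quad(j\le s),\qquad \sqrt n\,\lambda_{nj}\to\infty\quad(j>s).$$

We use the following conditions, in which $\|\cdot\|$ is the Euclidean norm. For matrices it denotes the operator norm.

**(A1)** There is a constant $K$ such that $\|X_{ij}\|\le K$ for all $i,j$.

**(A2)** The errors have an absolutely continuous density $f$ on $\mathbb R$, and $J=\int_{f>0}(f')^2/f<\infty$.

Write $\bar F=1-F$. Let $\psi=f'/f+f/\bar F$ where $f>0$, and $\psi=0$ elsewhere, so that $\psi$ is the logarithmic derivative of the hazard function. Put $e_i=e_i(\beta_0)$, $a^{\otimes2}=aa^T$ and

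$$Y_i(t)=1\{e_i\ge t\},\qquad S^{(0)}(t)=n^{-1}\sum_iY_i(t),\qquad \bar X(t)=\frac{\sum_iY_i(t)X_i}{\sum_iY_i(t)}.$$

The matrices $A_G$ and $B_G$ of Xu et al. (2010) are by definition the limits of

$$A_n=n^{-1}\sum_i\Delta_iS^{(0)}(e_i)\{X_i-\bar X(e_i)\}^{\otimes2}\psi(e_i),$$

$$B_n=n^{-1}\sum_i\Delta_i\{S^{(0)}(e_i)\}^2\{X_i-\bar X(e_i)\}^{\otimes2}.$$

Their leading $s\times s$ blocks are denoted by $A_{G1}$ and $B_{G1}$.

**(A3)** $A_n$ and $B_n$ converge in probability to nonrandom matrices $A_G$ and $B_G$, and $A_{G1}$ is nonsingular.

**Theorem 1** (Oracle properties) *In the model of Sect. 1, under* (A1)–(A3) *and* (C),

**a.** $P(\hat\beta^2=0)\to1$;

**b.** $\sqrt n(\hat\beta^1-\beta_0^1)\to N(0,V)$ *in distribution, where* $V=A_{G1}^{-1}B_{G1}A_{G1}^{-1}$.

**Remark 1**—This contains Theorem 1 of Xu et al. (2010), who assume (C) and conditions 1–4 of Ying (1993). Ying's first condition is uniform boundedness of the covariates, which gives (A1). The second is that $f$ and $f'$ are bounded and $J<\infty$, which gives (A2). The other two, a bound on the censoring densities and a moment condition, are not needed here. Condition (A3) is implicit in the original statement, since $V$ is undefined without it.

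## 3 Discussion

The proof differs from the convex U-statistic route at two places. To obtain normality of $U_G(\beta_0)$, that route computes a projection, bounds the remainder and applies a central limit theorem. It must then show that the variance of the projection agrees with the risk-set expression $B_G$. Identity (2) below replaces all four steps, and $B_n$ appears in its expansion automatically. To pass to the estimator, that route uses convergence of convex functions and their minimizers, and then returns to the optimality conditions for sparsity. Inequality (5) gives both conclusions without an expansion of the loss or a preliminary consistency result. The moment calculation in Proposition 2 is needed in some form on either route.

Several ingredients are classical. The product $\prod(1+\iota x_k)$, with $\iota^2=-1$, is McLeish's (1974) device for dependent central limit theorems. Symmetry among the subjects at risk underlies the log-rank test (Mantel 1966) and its martingale theory (Gill 1980), which also yields Proposition 1. Counting overlapping pairs to bound a variance goes back to Hoeffding (1948). Passing from pointwise to uniform linearity by monotonicity is a known principle; see Brown (1985) and Ritov (1987). The small ball around a random centre comes from Pollard (1991) and Hjort and Pollard (1993). The contribution here is their reduction to a short, complete argument through (2) and the choice of comparison point in (5).

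Ying's theorem says much more than Proposition 2: it holds almost surely, on larger neighbourhoods, and for nonmonotone estimating functions. The oracle theorem requires none of this. We do not address the resampling and BIC results of Xu et al. (2010).

## Appendix

### Proof of Theorem 1

We show that the Gehan statistic is asymptotically normal at $\beta_0$ (Proposition 1) and approximately linear near $\beta_0$ (Proposition 2). The theorem then follows from one subgradient inequality.

Define $c_i=\log C_i-\beta_0^TX_i$, so that $e_i=\varepsilon_i\wedge c_i$ and $\Delta_i=1\{\varepsilon_i\le c_i\}$. For $u\in\mathbb R^p$, put $d_{ij}=n^{-1/2}u^TX_{ij}$ and

$$I_{ij}(u)=1\{\varepsilon_i\le\min(c_i,\;c_j+d_{ij},\;\varepsilon_j+d_{ij})\}.$$

Then

$$W(u):=n^{-1/2}U_G(\beta_0+n^{-1/2}u)=n^{-3/2}\sum_{i\ne j}X_{ij}I_{ij}(u)$$

is a subgradient of $u\mapsto L_G(\beta_0+n^{-1/2}u)$. Adding the subgradient inequalities at $u$ and $v$ gives

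$$(v-u)^T\{W(v)-W(u)\}\ge0.\tag{1}$$

**Proposition 1** *Under* (A1)–(A3), $W(0)\to N(0,B_G)$ *in distribution.*

**Proof**—Write $I_{ij}=I_{ij}(0)$ and

$$\xi_i=n^{-3/2}\sum_{j\ne i}X_{ij}I_{ij}=n^{-1/2}\Delta_iS^{(0)}(e_i)\{X_i-\bar X(e_i)\}.$$

Then $\sum_i\xi_i=W(0)$, $\sum_i\xi_i^{\otimes2}=B_n$ and $\|\xi_i\|\le Kn^{-1/2}$. Fix $\theta\in\mathbb R^p$ and let

$$\Pi(t)=\prod_{k:\,\varepsilon_k<t}(1+\iota\theta^T\xi_k).$$

The errors are almost surely distinct, so telescoping in their increasing order gives

$$\Pi(\infty)-1=\sum_i\iota\theta^T\xi_i\,\Pi(\varepsilon_i)
=\iota n^{-3/2}\sum_{i\ne j}\theta^TX_{ij}\,I_{ij}\,\Pi(\varepsilon_i\wedge\varepsilon_j).$$

Exchange $\varepsilon_i$ and $\varepsilon_j$, keeping the other errors, the covariates and the censoring times fixed. This preserves the joint distribution and turns $I_{ij}$ into $I_{ji}$. It leaves $\Pi(\varepsilon_i\wedge\varepsilon_j)$ unchanged, because no indicator $I_{kl}$ with $\varepsilon_k<\varepsilon_i\wedge\varepsilon_j$ is affected. Since $X_{ji}=-X_{ij}$, the terms $(i,j)$ and $(j,i)$ cancel in expectation. Hence

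$$E\,\Pi(\infty)=1.\tag{2}$$

For small real $x$ we have $1+\iota x=\exp\{\iota x+x^2/2+O(|x|^3)\}$, so

$$\Pi(\infty)=\exp\{\iota\theta^TW(0)+\theta^TB_n\theta/2+O(n^{-1/2})\},$$

with a nonrandom bound on the remainder. As $\|B_n\|\le K^2$ and $B_n\to B_G$ in probability, (2) and bounded convergence give

$$E\exp\{\iota\theta^TW(0)\}\to\exp(-\theta^TB_G\theta/2).$$

Lévy's continuity theorem finishes the argument. ∎

**Proposition 2** *Under* (A1)–(A3), *the remainder* $R(u)=W(u)-W(0)-A_Gu$ *satisfies* $\sup_{\|u\|\le M}\|R(u)\|=o_p(1)$ *for every* $M<\infty$.

**Proof**—Since $f'=0$ almost everywhere on $\{f=0\}$, the Cauchy–Schwarz inequality gives $\int_t^\infty|f'|\le\{J\bar F(t)\}^{1/2}$. Thus $f'$ is integrable, $f$ vanishes at infinity, $f\le(J\bar F)^{1/2}$, and

$$E|\psi(\varepsilon_1)|\le\int|f'|+J^{1/2}\int_{f>0} f\bar F^{-1/2}<\infty.$$

In particular, $f$ is bounded and $q=f'\bar F+f^2$ is integrable. Note that $q=\psi f\bar F$ almost everywhere.

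Let $E_0$ denote expectation given all the $(X_i,C_i)$. In the first three steps $u$ is fixed, so that $d_{ij}=O(n^{-1/2})$ uniformly in $i,j$.

*Variance.* The difference $I_{ij}(u)-I_{ij}(0)$ is bounded by one and vanishes unless $|\varepsilon_i-e_j|\le|d_{ij}|$. Since $f$ is bounded, its conditional variance is $O(n^{-1/2})$. Differences indexed by disjoint pairs are conditionally independent. There remain $O(n^3)$ covariances, each $O(n^{-1/2})$ by Cauchy–Schwarz. Every coordinate of $W(u)-W(0)$ therefore has conditional variance $O(n^{-1/2})$, with a nonrandom constant.

*Mean.* For $i\ne j$, write $d=d_{ij}$. Conditioning on $\varepsilon_i=t+d$ in the first indicator and on $\varepsilon_j=t$ in the second gives

$$E_0\{I_{ij}(u)-I_{ji}(u)\}=\int_{-\infty}^{(c_i-d)\wedge c_j}\{f(t+d)\bar F(t)-f(t)\bar F(t+d)\}\,dt.$$

The integrand equals $\int_0^d\{f'(t+x)\bar F(t)+f(t+x)f(t)\}\,dx$. By continuity of translation in $L^1$, it differs from $d\cdot q(t)$ by $o(|d|)$ in $L^1$ norm. After this replacement, moving the upper limit to $c_i\wedge c_j$ costs at most $|d|\sup_x\int_x^{x+|d|}|q|=o(|d|)$. Neither bound depends on $c_i$ or $c_j$. Pairing the terms $(i,j)$ and $(j,i)$ of $W(u)$, we obtain $E_0W(0)=0$ and

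$$E_0W(u)=\bar A_nu+o(1),\qquad \bar A_n=\frac1{2n^2}\sum_{i\ne j}X_{ij}^{\otimes2}\int_{-\infty}^{c_i\wedge c_j}q(t)\,dt.\tag{3}$$

*Slope.* We check that $\bar A_n=E_0A_n$. Let $H_i(t)$ be the matrix $S^{(0)}(t)\{X_i-\bar X(t)\}^{\otimes2}$ computed with $Y_i(t)$ set to one. It does not involve $\varepsilon_i$, and $E_0Y_i(t)=\bar F(t)1\{t\le c_i\}$. Conditioning on $\varepsilon_i=t$ therefore gives

$$E_0A_n=\frac1n\sum_i\int_{-\infty}^{c_i}(E_0H_i)\,\psi f\,dt
=\int_{f>0}E_0\Big(\frac1n\sum_iY_iH_i\Big)\frac{q}{\bar F^2}\,dt.$$

The pairwise formula for a sample covariance, applied to the risk set, reads

$$\frac1n\sum_iY_iH_i=\frac1{2n^2}\sum_{i\ne j}Y_iY_jX_{ij}^{\otimes2}.$$

Since $E_0\{Y_i(t)Y_j(t)\}=\bar F(t)^21\{t\le c_i\wedge c_j\}$, we get $E_0A_n=\bar A_n$.

The sequence $A_n$ is uniformly integrable, because $\|A_n\|\le K^2n^{-1}\sum_i|\psi(\varepsilon_i)|$. By (A3),

$$E\|\bar A_n-A_G\|\le E\|A_n-A_G\|\to0.$$

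Together with (3), the variance bound and Chebyshev's inequality, this proves $R(u)=o_p(1)$ for each fixed $u$.

*Uniformity.* Fix $\eta\in(0,1)$ and a finite $\eta$-net $\mathcal N$ of the ball $\{\|v\|\le M+2\}$. If $\|u\|\le M$ and $R(u)\ne0$, choose $v\in\mathcal N$ within $\eta$ of $u+2\eta R(u)/\|R(u)\|$. Then $\|v-u\|\le3\eta$ and, by (1),

$$\eta\|R(u)\|\le(v-u)^TR(u)\le(v-u)^TR(v)+(v-u)^TA_G(v-u).$$

It follows that

$$\sup_{\|u\|\le M}\|R(u)\|\le3\max_{v\in\mathcal N}\|R(v)\|+9\eta\|A_G\|.\tag{4}$$

The maximum in (4) is $o_p(1)$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 1**—Put

$$\hat u=\sqrt n(\hat\beta-\beta_0),\qquad w=-A_{G1}^{-1}W^1(0),\qquad a_n=\sqrt n\sum_{j\le s}\lambda_{nj},\qquad b_n=\sqrt n\min_{j>s}\lambda_{nj}.$$

If $s=0$ or $s=p$, everything referring to the empty block is dropped. By Proposition 1, $w\to N(0,V)$ in distribution. By (C), $a_n\to0$ and $b_n\to\infty$ in probability. By (1) and Proposition 2, $u^TA_Gu\ge0$ for every $u$. The symmetric nonsingular matrix $A_{G1}$ therefore has smallest eigenvalue $\kappa>0$.

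For every $v$ with $v^2=0$, we have $nL_P(\hat\beta)\le nL_P(\beta_0+n^{-1/2}v)$. Apply the subgradient inequality at $v$ to the loss and the triangle inequality to the first $s$ penalty terms. The remaining penalty terms contribute at least $b_n\|\hat u^2\|$, so

$$\Big[W^1(v)^T(\hat u^1-v^1)-a_n\|\hat u^1-v^1\|\Big]+\Big[b_n-\|W^2(v)\|\Big]\|\hat u^2\|\le0.\tag{5}$$

Fix $\delta>0$ and let $D=\{v:\|v^1-w\|\le\delta,\ v^2=0\}$. Since $w$ and $W(0)$ are $O_p(1)$, Proposition 2 gives $\sup_D\|R\|=o_p(1)$ and $\sup_D\|W\|=O_p(1)$. Hence, with probability tending to one,

$$\|W^1(v)-A_{G1}(v^1-w)\|<\kappa\delta-a_n\quad\text{and}\quad\|W^2(v)\|<b_n\qquad\text{for all }v\in D.\tag{6}$$

On this event, take $v$ in (5) to be the point of $D$ nearest to $\hat u$. The second term of (5) is nonnegative by (6). If $\|\hat u^1-w\|>\delta$, then $v^1-w=\delta g$ and $\hat u^1-v^1=rg$ for a unit vector $g$ and some $r>0$. By (6), the first term of (5) is then

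$$r\{g^TW^1(v)-a_n\}>r\delta\,(g^TA_{G1}g-\kappa)\ge0,$$

a contradiction. Thus $\|\hat u^1-w\|\le\delta$, and so $v^1=\hat u^1$. The first term of (5) now vanishes, and the second forces $\hat u^2=0$.

We have shown that, for every $\delta>0$,

$$P(\hat u^2=0,\ \|\hat u^1-w\|\le\delta)\to1.$$

This proves (a). It also gives $\hat u^1=w+o_p(1)$, which proves (b). ∎
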